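# Attaining the Efficiency Bound for Policy Evaluation Across Experiments with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung and Bellot (2024) estimate the value of a policy in a target population from experiments run in other domains. Under a sufficient adjustment criterion, their error is an asymptotically normal term plus products of nuisance errors. We obtain an expansion of the same form with the smallest possible variance, for every policy value that the selection diagram identifies. Any pattern of hidden confounders is allowed, and variables may be discrete or continuous. We assume that each dataset records the observed parents of the variables it records, and that the outcome and the target policy density are bounded. The other mechanisms must have densities bounded above and away from zero, given their observed and latent inputs. The main step is an exact description of the tangent space of the multi-domain causal model. With proportional sample sizes, our estimator is efficient whenever the data densities can be estimated at a polynomial rate faster than $n^{-1/4}$, which is automatic for finite state spaces. The gain in variance can be an arbitrarily large factor.

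## 1 Introduction

A policy must often be judged from experiments that were designed for other questions and run on other populations. Transportability theory describes when such evidence determines the value of the policy [3, 14, 6]. Since experiments are costly, it also matters how precisely the evidence determines that value.

Jung and Bellot [11] give a double machine learning (DML) estimator for multi-stage policies in which each stage is studied in a different domain. Their main results (Thms. 4–6) establish identification, a finite-sample bound and asymptotic normality up to products of nuisance errors. Each dataset contributes one conditional distribution. When the sources are related only by matching conditional distributions with the target, efficient estimation is well understood [15, 10].

A causal diagram with hidden confounders implies more than such matches. Two datasets can share a mechanism even though the corresponding conditional distributions differ. For a single dataset with finitely many states, Evans [7] showed that all equality constraints of a hidden-variable model are nested Markov constraints. To our knowledge, no corresponding result was available for several domains, and with continuous variables the efficiency bound was known only for special graphs [18, 4]. Under Assumption 1 below, we make two contributions:

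1. **Sec. 3:** We show that the estimator of [11] can be inefficient by an unbounded factor, already with two domains that satisfy its criterion (Prop. 1).

2. **Sec. 4:** We determine the tangent space for every diagram (Thm. 1), and the efficiency bound for every identifiable policy value (Thm. 2). We construct an estimator with product-form bias that attains the bound (Thms. 3 and 4). It needs rate conditions on more nuisances than the estimator of [11]. Some such condition is unavoidable (Prop. 3).

### 1.1 Preliminaries

The observed variables $\mathbf V$ are listed in a fixed order. Each $V$ takes values in a standard Borel space with a known reference probability measure $\nu_V$ that is not a point mass, such as the uniform law on a finite set or an interval. Densities are taken with respect to $\nu=\bigotimes_V\nu_V$. The norm $\|f\|$ is that of $L_2(\nu)$, and $\mathbb E_\nu[f\mid\mathbf Z]$ integrates out the variables outside $\mathbf Z$.

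The datasets $\mathcal D^0,\dots,\mathcal D^m$ are independent. Dataset $k$ consists of $n_k$ i.i.d. draws from a law $P^k$ with density $p^k$, and $n=\sum_kn_k$. We write $\mathbb E_{\mathcal D}$ for a sample mean. For a vector of functions $\phi=(\phi^k)_k$, put
$$\sigma^2(\phi):=\sum_k\operatorname{Var}_{P^k}(\phi^k)/n_k .$$
Such a vector is *centered* if each $\phi^k$ has $P^k$-mean zero. Centered square-integrable vectors form a Hilbert space $\mathcal H$ with inner product $\langle\phi,s\rangle=\sum_k\mathbb E_{P^k}[\phi^ks^k]$. The letter $K$ denotes constants that depend only on the diagram and the stated bounds.

## 2 Policy Evaluation with Shared Mechanisms

We describe a selection diagram by listing the mechanisms that operate in each domain.

**Definition 1 (Domains).** *A mechanism $a$ generates an observed variable $V_a$. Its inputs are some earlier observed variables (its parents), some of the mutually independent latent variables $\mathbf U$, and private noise. A domain is a set of mechanisms that generate distinct variables, including every parent of its members. Dataset $k$ records the variables generated by a domain $M_k$.*

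Two domains contain the same mechanism when neither a selection node nor an intervention separates them at that variable. An experimental policy is a mechanism without latent inputs. A baseline sample from the target is a domain that generates only the baseline covariates. The law of $\mathbf U$ is common to all domains, since a change in it can be absorbed into the mechanisms that read it.

A *model* specifies the laws of the latent variables, on unrestricted state spaces. It also specifies the density $p_a$ of each $V_a$ given its parents and latent inputs.

Let $S$ be a subset of a domain. Its *c-factor* is $Q[S]:=\mathbb E_{\mathbf U}\prod_{a\in S}p_a$, so that $p^k=Q[M_k]$ and $Q[\emptyset]=1$. It is a function of $S^+$, the variables generated by $S$ together with their parents. Join two mechanisms if they share a latent input. The connected components of $S$ are its *districts*. A member $a$ is a *sink* of $S$ if $V_a$ is not a parent of any member of $S$. Independence of the latent variables and Fubini's theorem give the identities of Tian and Pearl [20]:
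$$Q[S]=\prod_{D\text{ district of }S}Q[D],\qquad \int Q[S]\,d\nu_{V_a}=Q[S\setminus a]\quad\text{for a sink }a. \tag{1}$$

**Definition 2 (Policy value).** *The target domain generates the outcome $Y$ and its ancestors. It consists of known policy mechanisms, which belong to no $M_k$, and a set $A$ of other mechanisms. With $\pi$ the product of the policy densities, the policy value is*
$$\psi:=\int y\,\pi\,Q[A]\,d\nu. \tag{2}$$

**Assumption 1.** *We have $|Y|\le1$, and $\pi$ is bounded. For some $c>0$, every mechanism outside the target policy satisfies $c\le p_a\le1/c$.*

Deterministic target policies are allowed when the actions have finitely many values.

A *submodel* is a curve of models satisfying Assumption 1 with a common constant, such that $p^k_0=p^k$ and $t\mapsto p^k_t$ is differentiable in $L_2(\nu)$ at $0$. Its score is $s=(\dot p^k/p^k)_k$. The *tangent space* $\mathcal T\subseteq\mathcal H$ is the closed span of all scores. A square-integrable vector $\phi$ is a *gradient* if $\dot\psi=\langle\phi,s\rangle$ along every submodel.

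In [11], the variables are $(\mathbf C,X_1,W_1,\dots,X_m,W_m=Y)$, and $P^0$ is the target law of $\mathbf C$. The adjustment criterion ensures that $W_i$ has the same law given its past under $P^i$ as in the target. Let $\mu^i$ be the target regression of $Y$ on that past, and $\check\mu^i$ its average over $X_i$ under the policy, with $\check\mu^{m+1}=Y$. Let $\omega^i$ be the ratio of the target density of that past to its density under $P^i$. Differentiating the product of the conditionals, one factor at a time, gives the gradient
$$\phi^0=\check\mu^1,\qquad \phi^i=\omega^i(\check\mu^{i+1}-\mu^i). \tag{3}$$
The estimator of [11] averages a fitted version $\hat\phi$. With the true weights its mean telescopes to $\psi$. Hence, as in the proof of [11, Lemma 1],
$$\sum_k\mathbb E_{P^k}[\hat\phi^k]-\psi=\sum_{i=1}^m\mathbb E_{P^i}[(\hat\omega^i-\omega^i)(\bar\mu^i-\hat\mu^i)], \tag{4}$$
where $\bar\mu^i$ is the regression of the *fitted* $\check\mu^{i+1}$ on the past of $W_i$.

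## 3 Combining two experiments

**Example 1 (Complementary trials).** Binary drugs $X_1,X_2$ and a binary biomarker $W$ affect $Y\in\{\pm1\}$ according to $X_1\to W\to Y\leftarrow X_2$. The target policy assigns both drugs by fair coins.

In study 1, patients choose $X_1$, and the choice is confounded with $Y$. The second drug is randomized with probability $\rho\in(0,1)$, and the mechanisms of $W$ and $Y$ are those of the target. Study 2 randomizes $X_1$ with probability $1/2$ and $X_2$ with probability $1-\rho$. It shares only the mechanism of $Y$ with the target. There are no baseline covariates. ∎

### 3.1 Identification

The adjustment formula of [11] takes $W$ from study 1 and $Y$ from study 2. It discards the outcomes of study 1, whose conditional law is confounded. Yet the front-door formula shows that
$$P^2(y\mid w,x_2)=\sum_{x_1}P^1(y\mid x_1,w,x_2)P^1(x_1), \tag{5}$$
because both sides compute the c-factor of $Y$.

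### 3.2 Estimation

Eq. (5) lets each study supply the arm of $X_2$ that it observes well.

**Proposition 1 (Unbounded gain).** *In Example 1, let $n_1=n_2$. Consider the model in which the mechanisms of $X_1$, $W$ and $Y$ are fair coins that ignore their inputs.*

1. *The gradient (3) has variance $\sigma^2=1/\{4\rho(1-\rho)n_1\}$. This is the efficiency bound if only the two matching conditionals are assumed.*
2. *The best weighted average of (3) and the front-door gradient from study 1 has half this variance.*
3. *The least variance of a gradient in the causal model is $1/(2n_1)$.*

## 4 Combining any number of experiments

The general task is as follows.

- **Input:** Samples from $P^0,\dots,P^m$, the domains of Defs. 1 and 2, and the policy $\pi$.
- **Query:** Estimate $\psi$ with the least asymptotic variance that the diagram permits.

### 4.1 Identification

For $R\subseteq M_k$, let $P_R$ be the law with density $Q[R]$ on the variables of dataset $k$, and write $\mathbb E_R$ for its expectation. Under $P_R$, the mechanisms outside $R$ are replaced by independent reference draws. The next definition is a form of the fixing operation of [16].

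**Definition 3 (Routes).** *A step from $R$ to $R\setminus a$ is a pair $(a,B)$ with $a\in B\subseteq R$ such that:*

1. *$B$ contains every member of $R$ that generates a parent of a member of $B$;*
2. *$B$ contains the district of $a$ in $R$, and $a$ is a sink of $B$.*

*The history $\mathbf H$ of the step consists of the variables generated by $(M_k\setminus R)\cup(B\setminus a)$. A route $\alpha$ is a dataset $k$ and a possibly empty sequence of steps from $M_k$ to a nonempty connected set $S_\alpha$. We write $\mathcal I$ for the collection of all the sets $S_\alpha$.*

By (1), the densities of $(\mathbf H,V_a)$ and $\mathbf H$ under $P_R$ are $Q[B]$ and $Q[B\setminus a]$. Since $B$ contains the district of $a$, the *weight* of the step satisfies
$$\omega:=\frac1{P_R(V_a\mid\mathbf H)}=\frac{Q[B\setminus a]}{Q[B]}=\frac{Q[R\setminus a]}{Q[R]}. \tag{6}$$
Thus a step replaces the conditional law of $V_a$ given $\mathbf H$ by $\nu_{V_a}$, and a route computes $Q[S_\alpha]$ from $P^k$.

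**Definition 4 (District criterion).** *Every district of $A$ belongs to $\mathcal I$.*

**Proposition 2 (Identification).** *Under Assumption 1 and the district criterion, the data laws determine $\psi$. If the criterion fails, there are a policy with the given inputs and two binary models satisfying Assumption 1 that have the same data laws and different policy values.*

This is the familiar completeness theorem [14, 6, 22] in our notation. It shows that the adjustment criterion of [11] is a special case of Def. 4.

### 4.2 Efficiency bound

A step transforms a function $g$ of the variables of dataset $k$ into
$$\omega\,(g-\mu)+\int\mu\,d\nu_{V_a},\qquad \mu:=\mathbb E_R[g\mid\mathbf H,V_a]. \tag{7}$$
The mean of (7) under $P_R$ is $\mathbb E_{R\setminus a}[g]$. Let $T_\alpha g$ result from applying these transforms along $\alpha$, last step first. Then $\mathbb E_{P^k}[T_\alpha g]=\int g\,Q[S_\alpha]\,d\nu$.

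**Definition 5 (Balanced families).** *A family $g=(g_\alpha)$ of bounded functions, one for each route, is balanced if*
$$\sum_{\alpha:\,S_\alpha=S}\mathbb E_\nu[g_\alpha\mid S^+]=0\qquad\text{for all }S\in\mathcal I. \tag{8}$$
*The vector $Tg$ has as its $k$th component the sum of $T_\alpha g_\alpha$ over the routes from dataset $k$.*

Condition (8) involves no unknown quantity. It implies $\sum_k\mathbb E_{P^k}[(Tg)^k]=0$, so $Tg$ can serve as a control variate.

For a connected subset $S$ of a domain, let $\Theta_S$ consist of the square-integrable functions $\eta$ of $S^+$ with $\int\eta\,d\nu_{V_a}=0$ for every sink $a$ of $S$. Define the vector $s_{S,\eta}$ by
$$s_{S,\eta}^k:=\mathbf 1\{S\subseteq M_k\}\;\eta\;Q[M_k\setminus S]/p^k. \tag{9}$$

**Theorem 1 (Tangent Space).** *For every diagram, at every model satisfying Assumption 1,*
$$\mathcal T=\Big\{\sum_{S\in\mathcal I}s_{S,\eta_S}:\ \eta_S\in\Theta_S\Big\}.$$
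*The centered versions of the vectors $Tg$, with $g$ balanced, form a dense subspace of $\mathcal T^\perp$.*

To first order, therefore, the diagram imposes only two restrictions. Each computable c-factor $Q[S]$ depends only on $S^+$, and all ways of computing it agree.

Under the district criterion there is an explicit gradient. Choose a route $\alpha_D$ to each of the $d$ districts $D$ of $A$, and put
$$g_D:=\mathbb E_\nu\big[y\,\pi\,Q[A\setminus D]\mid D^+\big].$$
Let $\phi^k$ be the sum of $T_{\alpha_D}g_D$ over the chosen routes from dataset $k$. Subtract $(d-1)\psi$ from one component, so that the means add up to $\psi$. We call this the *district gradient*.

**Theorem 2 (Efficiency Bound).** *Suppose Assumption 1 and the district criterion hold. Let $\phi$ be any gradient, and put*
$$\sigma_*^2:=\inf_{g\ \mathrm{balanced}}\sigma^2(\phi+Tg).$$

1. *$\sigma_*^2$ is the least variance of a gradient. It is attained by a unique centered gradient $\phi_*$.*

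2. *Let $n_k/n\to\lambda_k>0$ and $v_*:=\lim n\sigma_*^2$. Every sequence of estimators $\tilde\psi$ satisfies*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal M}\ n\,\mathbb E_{\mathcal M}\big[(\tilde\psi-\psi(\mathcal M))^2\big]\ge v_*.$$
*The supremum is over models that satisfy Assumption 1 with constant $c/2$ and have data densities uniformly within $r/\sqrt n$ of the true ones. The bound holds even if the source policies are known.*

3. *For a district $D$ of $A$, let $N_D$ be the total size of the datasets with a route to $D$. Let $\gamma_D$ be the $L_2(\nu)$ projection of $g_D$ on $\Theta_D$. For all sample sizes,*
$$\frac1K\sum_D\frac{\|\gamma_D\|^2}{N_D}\le\sigma_*^2\le K\sum_D\frac1{N_D}. \tag{10}$$

When all $\gamma_D$ are nonzero, the order of the bound is thus $1/\min_DN_D$. The variance of (3) has order $1/\min_kn_k$ when its components are nonconstant.

### 4.3 Estimation

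Consider a route $\alpha$ through $M_k=R_0,R_1,\dots,R_J$, where step $j$ removes $a_j$ and has history $\mathbf H_j$ and weight $\omega_j$. Given $g$, set $h_J=g$ and
$$h_{j-1}:=\hat\omega_j(h_j-\hat\mu_j)+\int\hat\mu_j\,d\nu_{V_{a_j}},\qquad \hat T_\alpha g:=h_0. \tag{11}$$
Here $\hat\omega_j$ and $\hat\mu_j$ are bounded functions of $(\mathbf H_j,V_{a_j})$. They estimate $\omega_j$ and $\bar\mu_j:=\mathbb E_{R_{j-1}}[h_j\mid\mathbf H_j,V_{a_j}]$. The *route bias* has the same form as (4):
$$\sum_{j=1}^J\mathbb E_{R_{j-1}}[(\hat\omega_j-\omega_j)(\bar\mu_j-\hat\mu_j)]. \tag{12}$$
A step with a known weight, such as the removal of a known policy, contributes nothing to it.

As a *base gradient* $\phi$, use (3) if the adjustment criterion holds, and the district gradient otherwise. To fit the district gradient, insert uniformly bounded estimates $\hat Q_D$ (functions of $D^+$) into $g_D$ and (2), and use (11).

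**Definition 6 (Augmented DML).** *Fix $L\ge2$.*

1. ***Sample split:*** *Divide each $\mathcal D^k$ into $L$ folds $\mathcal D^k_\ell$, taken to be of equal size.*
2. ***Nuisance estimation:*** *Without the $\ell$th folds, fit the base gradient $\hat\phi_\ell$, choose a balanced family $\hat g_\ell$, and fit its transforms. Put $\hat\varphi_\ell:=\hat\phi_\ell+\hat T\hat g_\ell$.*
3. ***Evaluation:*** *Return $\hat\psi:=\frac1L\sum_\ell\sum_k\mathbb E_{\mathcal D^k_\ell}[\hat\varphi^k_\ell]$.*

**Theorem 3 (Learning Guarantees).** *Suppose Assumption 1 and the district criterion hold, and the fitted functions are bounded. Let $\varphi$ be any centered gradient, for instance $\phi_*$. Put $e_\ell:=\sigma(\hat\varphi_\ell-\varphi)$ and $b_\ell:=\sum_k\mathbb E_{P^k}[\hat\varphi^k_\ell]-\psi$.*

1. *The bias $b_\ell$ is the sum of the route biases (12) of all fitted transforms and one further term. For the base (3), that term is (4). For the district gradient, its absolute value is at most*
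$$K\sum_{D\ne D'}\|\hat Q_D-Q[D]\|\,\|\hat Q_{D'}-Q[D']\|. \tag{13}$$

2. *With probability at least $1-\epsilon$,*
$$\Big|\hat\psi-\psi-\frac1L\sum_\ell b_\ell\Big|\le\sqrt{2/\epsilon}\,\Big(\sigma(\varphi)+\sum_\ell e_\ell\Big). \tag{14}$$

With the base (3) and $\hat g_\ell=0$, the estimator is that of [11]. In that case (14) implies their Eq. (17) without its factor $m+1$.

To choose $\hat g_\ell$, fit pilot densities $\tilde p^k$ without the $\ell$th folds. They need not satisfy any constraint of the diagram. We require that they lie between two fixed positive constants with probability tending to one. Let $\delta:=\max_{k,\ell}\|\tilde p^k-p^k\|$.

The pilots give a *plug-in* version of every nuisance. Along a route, each plug-in law is the previous one multiplied by its plug-in weight. The plug-in $\hat Q_D$ is $\mathbb E_\nu[\,\cdot\mid D^+]$ applied to the last density on $\alpha_D$. Let $\hat g_\ell$ minimize the plug-in value of $\sigma^2(\phi+Tg)$, to within $n^{-2}$, over balanced families bounded by $\log n$.

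**Theorem 4 (Asymptotic Efficiency).** *Suppose Assumption 1 and the district criterion hold, and $n_k/n\to\lambda_k>0$. Choose $\hat g_\ell$ as above, with $\delta\log^2n=o_P(1)$. Suppose the fitted functions are consistent, meaning that $\|\hat\varphi^k_\ell-(\phi+T\hat g_\ell)^k\|=o_P(1)$ for all $k,\ell$. Then, with $\phi_*$ computed for the limiting proportions,*
$$\hat\psi-\psi=\sum_k\mathbb E_{\mathcal D^k}[\phi_*^k]+\frac1L\sum_\ell b_\ell+o_P(n^{-1/2}). \tag{15}$$
*If the products in Thm. 3(1) are $o_P(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi)$ converges in distribution to $\mathrm{Normal}(0,v_*)$.*

*With plug-in nuisances, all these conditions on the fitted functions hold if $\delta^2\log n=o_P(n^{-1/2})$.*

Empirical frequencies meet the last condition on finite state spaces. Standard density estimators meet it for Hölder densities on $[0,1]^q$ of smoothness greater than $q/2$. The next result shows that pilots less accurate than $n^{-1/4}$ cannot guarantee any gain.

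**Proposition 3 (Additional accuracy is needed).** *Let $C\to Y$ with $C\in[0,1]$ and $Y\in\{\pm1\}$. Dataset 1 is drawn from the target, where $C$ is uniform. Dataset 2 shares only the mechanism of $Y$, and $n_1=n_2$. Let $\delta_n\to0$ with $\sqrt n\,\delta_n^2\to\infty$. Consider all models with $|p^2(C)-1|\le\delta_n$ and $|\mathbb E[Y\mid C]|\le\delta_n$.*

*Throughout this class $\sigma_*^2\le(1+o(1))/(2n_1)$. However, the minimax squared error over the class is $(1+o(1))/n_1$, the risk of the sample mean of dataset 1.*

## 5 Conclusion

Under Assumption 1, all the first-order information in a selection diagram is captured by comparing different computations of the same c-factor. Using these comparisons as control variates preserves the product-form bias of DML. With sufficiently accurate nuisances, it attains the efficiency bound for every identifiable policy value.

## References

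[1] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[2] H. Bang, J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.

[3] E. Bareinboim, J. Pearl. Causal inference and the data-fusion problem. *PNAS*, 2016.

[4] R. Bhattacharya, R. Nabi, I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.

[5] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[6] J. Correa, E. Bareinboim. General transportability of soft interventions: completeness results. *NeurIPS*, 2020.

[7] R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.

[8] R. Evans, T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

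[9] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[10] E. Graham, M. Carone, A. Rotnitzky. Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973, 2024.

[11] Y. Jung, A. Bellot. Efficient policy evaluation across multiple different experimental datasets. *NeurIPS*, 2024.

[12] Y. Jung, I. Díaz, J. Tian, E. Bareinboim. Estimating causal effects identifiable from a combination of observations and experiments. *NeurIPS*, 2023.

[13] Y. Kivva, A. Novik, N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[14] S. Lee, J. Correa, E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[15] S. Li, A. Luedtke. Efficient estimation under data fusion. *Biometrika*, 2023.

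[16] T. Richardson, R. Evans, J. Robins, I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 2023.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[18] A. Rotnitzky, E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.

[19] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[20] J. Tian, J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[21] S. Yang, P. Ding. Combining multiple observational data sources to estimate causal effects. *JASA*, 2020.

[22] J. J. R. Lee, I. Shpitser. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.

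# Supplement

## A Related Work

Multiply robust estimators exist for general effects identified from observations and experiments [12], but they are not shown to have minimal variance in the causal model. Li and Luedtke [15] derive efficiency bounds when sources match conditionals in one factorization of the target law. Graham, Carone and Rotnitzky [10] allow several factorizations. These theories take the tangent space of the underlying model as an input. Thm. 1 computes it for causal models with hidden confounders.

For one dataset, efficient gradients are known for graphs without hidden variables [18] and for classes of graphs whose constraints are ordinary conditional independences [4]. The closest result to Thm. 1 is that of Evans [7]. He shows, through the tangent cone at the uniform law, that a finite-state hidden-variable model has the dimension of its nested Markov model. Thm. 1 covers several domains, general state spaces, and every model satisfying Assumption 1.

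Several of our tools are borrowed. The sets in $\mathcal I$ are the intrinsic sets of [16], and the spaces $\Theta_S$ parallel the head and tail parameters of [8]. Passing parities through confounders is an idea from non-identifiability proofs [19] and from [7]. The transform (7) is the usual doubly robust augmentation [2], applied along fixing sequences like the nested weights of [4]. We use cross-fitting as in [5] and control variates as in [21]. Prop. 3 uses the random-sign mixtures of [17, 1].

## B Limitations

The diagram must be correct, and the efficient estimator relies on more of it than the estimator of [11] does. Assumption 1 is stronger than the boundedness conditions of [11], and its lower bound concerns densities given the latent inputs. We do not treat datasets that omit an observed parent of a recorded variable. For such inputs, do-calculus itself is incomplete [13].

The number of routes can grow very quickly with the graph, and we make no claim about running time. Thm. 3 remains valid for any subfamily of routes.

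## C Proofs

### C.1 Proof for Theorem 1

#### C.1.1 Scores along a route

For a step from $R$ to $R'=R\setminus a$, define the bounded linear map
$$\Lambda u:=u-\mathbb E_R[u\mid\mathbf H,V_a]+\mathbb E_R[u\mid\mathbf H].$$
Let $\Lambda_\alpha$ be the composition of these maps along a route $\alpha$ from dataset $k$. For $s\in\mathcal H$, put $\dot Q_\alpha(s):=Q[S_\alpha]\,\Lambda_\alpha s^k$.

**Lemma 1 (Differentiating a route).**

1. *Along a submodel with score $s$, the derivative of $Q_t[S_\alpha]$ is $\dot Q_\alpha(s)$.*
2. *For bounded $g$ and all $s\in\mathcal H$, we have $\mathbb E_{P^k}[s^k\,T_\alpha g]=\int g\,\dot Q_\alpha(s)\,d\nu$.*
3. *Suppose a sequence of steps from $M_k$ to $R$ carries $s^k$ to $u$. Then $u$ has $P_R$-mean zero given the variables generated by $M_k\setminus R$.*

*Proof.* For uniformly bounded curves that are differentiable in $L_2$, dominated convergence gives the usual rules for products, partial integrals, and quotients with denominators bounded below. By (6), $Q[R']=Q[R]\,Q[B\setminus a]/Q[B]$. If $Q[R]$ has score $u$, its marginals $Q[B]$ and $Q[B\setminus a]$ have scores $\mathbb E_R[u\mid\mathbf H,V_a]$ and $\mathbb E_R[u\mid\mathbf H]$. Iterating proves part 1.

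The laws $P_R$ and $P_{R'}$ share the law of $\mathbf H$ and the conditional law given $(\mathbf H,V_a)$. Under $P_{R'}$, the variable $V_a$ has law $\nu_{V_a}$ and is independent of $\mathbf H$. Hence, in the notation of (7),
$$\mathbb E_R[u\,\omega(g-\mu)]=\mathbb E_{R'}\big[(u-\mathbb E_R[u\mid\mathbf H,V_a])\,g\big],$$
$$\mathbb E_R\Big[u\int\mu\,d\nu_{V_a}\Big]=\mathbb E_{R'}\big[\mathbb E_R[u\mid\mathbf H]\,g\big].$$
The sum is $\mathbb E_{R'}[g\,\Lambda u]$. Iterating proves part 2.

Part 3 holds at $R=M_k$. Suppose it holds at $R$, and let $\mathbf O\subseteq\mathbf H$ be the variables generated by $M_k\setminus R$. Under $P_{R'}$, given $(\mathbf O,V_a)$, the term $u-\mathbb E_R[u\mid\mathbf H,V_a]$ has mean zero. The term $\mathbb E_R[u\mid\mathbf H]$ has mean $\mathbb E_R[u\mid\mathbf O]=0$. So part 3 holds at $R'$. ∎

Let $\mathcal T_1$ consist of those $s\in\mathcal H$ for which each $\dot Q_\alpha(s)$ is a function of $S_\alpha^+$ and is the same for all routes with the same end. For such $s$, write $\dot Q_S(s)$ for the common value. The space $\mathcal T_1$ is closed, and Lemma 1(1) gives $\mathcal T\subseteq\mathcal T_1$.

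#### C.1.2 Perturbing one c-factor

Call $\eta\in\Theta_S$ *simple* if $\eta=\prod_{V\in S^+}f_V(V)$, where all the factors are bounded and $\int f_{V_a}\,d\nu_{V_a}=0$ for each sink $a$. Simple functions span a dense subspace of $\Theta_S$. Indeed, bounded product functions span a dense subspace of the functions of $S^+$, and projecting a product on $\Theta_S$ just centers its sink factors.

**Lemma 2 (Perturbation).** *Let $S_1,\dots,S_J$ be connected subsets of $A$ or of the $M_k$, with repetitions allowed, and let $\eta_j\in\Theta_{S_j}$ be simple. For all small $t\in\mathbb R^J$, there is a model satisfying Assumption 1 with constant $c/2$ such that, for every subset $R$ of $A$ or of an $M_k$,*
$$Q_t[R]=\sum_I\Big(\prod_{j\in I}t_j\eta_j\Big)\,Q\Big[R\setminus\bigcup_{j\in I}S_j\Big]. \tag{16}$$
*The sum is over the sets $I$, including the empty set, for which the $S_j$ with $j\in I$ are pairwise disjoint subsets of $R$. Mechanisms outside $\bigcup_jS_j$ are unchanged.*

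*Proof.* For each variable $V$, choose a set $E$ with $0<\nu_V(E)<1$ and put $\chi_V=\mathbf 1_E-\nu_V(E)$. This function has mean zero, and $1/\chi_V$ is bounded.

We first write $\eta_j=\prod_Vf_V$ as a product $\prod_{a\in S_j}r_{j,a}$. Start with $r_{j,a}=f_{V_a}$ for sinks and $r_{j,a}=\chi_{V_a}$ otherwise. For each non-sink $a$, choose a member of $S_j$ with parent $V_a$, and multiply its factor by $f_{V_a}/\chi_{V_a}$. For each $V\in S_j^+$ not generated by $S_j$, choose a member with parent $V$, and multiply its factor by $f_V$. Every $r_{j,a}$ is now a bounded function of $V_a$ and its parents, with zero integral in $V_a$.

Choose a spanning tree of each $S_j$. For every $j$ and every edge of its tree, append a new independent uniform sign to a latent variable shared by the two ends. The latent variables remain independent. Let $\xi_{j,a}$ be the product of the signs on the edges of tree $j$ at $a$. It is a function of the latent inputs of $a$. Choose numbers $\tau_{j,a}$ of modulus $|t_j|^{1/|S_j|}$ whose product over $a\in S_j$ is $t_j$. Replace $p_a$ by
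$$p_a+\sum_{j:\,a\in S_j}\tau_{j,a}\,\xi_{j,a}\,r_{j,a}.$$
For small $t$, this is a conditional density with values in $[c/2,2/c]$.

Expand the product over $a\in R$. Suppose that, in some term, the mechanisms contributing summand $j$ form a nonempty proper subset of $S_j$. Then an edge of tree $j$ has exactly one end in this subset. Its sign occurs once, so the term has mean zero. In all remaining terms, each sign occurs twice or not at all. These terms give (16). ∎

Apply Lemmas 1(1) and 2 to simple functions, and extend by linearity and continuity. For every connected $S$ as in Lemma 2 and every $\eta\in\Theta_S$, we obtain $s_{S,\eta}\in\mathcal T$ and
$$\dot Q_{S'}(s_{S,\eta})=\mathbf 1\{S\subseteq S'\}\,\eta\,Q[S'\setminus S],\qquad S'\in\mathcal I. \tag{17}$$

#### C.1.3 Elimination

**Lemma 3.** *Let $s\in\mathcal T_1$, and suppose a sequence of steps from $M_k$ to $R$ carries $s^k$ to $u$. If $\dot Q_S(s)=0$ for all $S\in\mathcal I$ contained in $R$, then $u=0$.*

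*Proof.* Use induction on $|R|$. If $R$ is empty, apply Lemma 1(3). If $R$ is nonempty and connected, the steps form a route, and $Q[R]\,u=\dot Q_R(s)=0$.

Otherwise, let $a$ and $a'$ be the last members of two districts of $R$, with $a$ earlier than $a'$. The initial segments of $R$ ending at $a$ and at $a'$ define two steps, with histories $\mathbf H$ and $\mathbf H'$. By induction, both steps send $u$ to zero. Thus
$$u=\mathbb E_R[u\mid\mathbf H,V_a]-\mathbb E_R[u\mid\mathbf H]=\mathbb E_R[u\mid\mathbf H',V_{a'}]-\mathbb E_R[u\mid\mathbf H'].$$
The first expression is a function of $\mathbf H'$. The second has mean zero given $\mathbf H'$. Hence $u=0$. ∎

Take $s\in\mathcal T_1$, and process the sets $S\in\mathcal I$ in order of increasing size. Suppose $\dot Q_{S'}(s)=0$ for all earlier $S'$. For a sink $a$ of $S$, follow a route to $S$ and then take the step $(a,S)$. The resulting function is
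$$\frac{\int\dot Q_S(s)\,d\nu_{V_a}}{Q[S\setminus a]},$$
and it vanishes by Lemma 3. So $\eta_S:=\dot Q_S(s)$ lies in $\Theta_S$.

Replace $s$ by $s-s_{S,\eta_S}$. By (17), this makes $\dot Q_S$ zero and leaves the earlier sets unaffected. When all sets have been processed, Lemma 3 with $R=M_k$ shows that the remaining vector is zero. The original $s$ therefore equals $\sum_Ss_{S,\eta_S}\in\mathcal T$. This proves $\mathcal T=\mathcal T_1$ and the first assertion.

By Lemma 1(2),
$$\langle Tg,s\rangle=\sum_\alpha\int g_\alpha\,\dot Q_\alpha(s)\,d\nu.$$
This vanishes if $s\in\mathcal T_1$ and $g$ is balanced. Conversely, suppose it vanishes for all balanced $g$. Taking a single nonzero member $g_\alpha=f-\mathbb E_\nu[f\mid S_\alpha^+]$, with $f$ bounded, shows that $\dot Q_\alpha(s)$ is a function of $S^+_\alpha$. Taking $g_\alpha=-g_\beta=f(S^+)$, for two routes ending at $S$, shows that they agree. So $s\in\mathcal T_1$. The orthogonal complement of the centered vectors $Tg$ is therefore $\mathcal T$, which proves the second assertion. ∎

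### C.2 Proof for Proposition 2 and Theorem 2

**Lemma 4 (Hiding a perturbation).** *Let $D$ be a district of $A$. There are functions $\eta_S\in\Theta_S$, indexed by sets $S\in\mathcal I$ with $S\supsetneq D$, such that $\|\eta_S\|\le K\|\gamma_D\|$ and*
$$s:=s_{D,\gamma_D}-\sum_Ss_{S,\eta_S}$$
*vanishes in every dataset without a route to $D$. None of these sets $S$ is contained in $A$.*

*Proof.* Keep only the datasets without a route to $D$, and apply the elimination of C.1.3 to $s_{D,\gamma_D}$. By (17) and induction, a nonzero $\eta_S$ arises only when $S\supseteq D$. The set $D$ itself does not occur. The norm bounds follow from (17), because the c-factors are bounded. Finally, a connected set that strictly contains a district of $A$ cannot lie in $A$. ∎

#### C.2.1 Proof for Proposition 2

Sufficiency follows from (1), (2) and (6).

Suppose a district $D$ has no route, and let all variables take values $\pm1$ with uniform reference laws. The functions in Lemma 4 are then finite sums of simple functions. Apply Lemma 2 to the summands of $\gamma_D$ and of the $-\eta_S$, with a common parameter $t$. All the sets involved contain $D$, so (16) is affine in $t$. Hence
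$$p^k_t=p^k(1+ts^k)=p^k,\qquad \psi_t=\psi+t\|\gamma_D\|^2.$$

It remains to find a model and a policy with $\gamma_D\ne0$. Assign each target variable other than $Y$ to one target mechanism of which it is a parent. Let $z_a$ be the product of $V_a$ and the variables assigned to $a$. Under $\nu$, the $z_a$ are independent uniform signs whose product is $Y$.

Give each target mechanism, including the policy, the density $1+z_a/2$, and give all other mechanisms the density $1$. Then $\eta=\prod_{a\in D}z_a$ lies in $\Theta_D$. With the product below taken over the target mechanisms outside $D$,
$$\int\eta\,g_D\,d\nu=\int\prod_{a\notin D}z_a(1+z_a/2)\,d\nu>0.$$
So $\gamma_D\neq0$. ∎

#### C.2.2 Proof for Statement 1

By (1), (2) and Lemma 1, we have $\dot\psi=\sum_D\int g_D\,\dot Q_D(s)\,d\nu$. So the district gradient is indeed a gradient. Write $\dot\psi(s)=\langle\phi,s\rangle$ for $s\in\mathcal T$. From (16) and continuity,
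$$\dot\psi(s_{S,\eta})=\mathbf 1\{S\subseteq A\}\int y\,\pi\,\eta\,Q[A\setminus S]\,d\nu. \tag{18}$$

The centered gradients form a translate of $\mathcal T^\perp$, and $\sigma$ is an equivalent Hilbert norm on $\mathcal H$. There is thus a unique minimizer $\phi_*$, characterized by $(\phi_*^k/n_k)_k\in\mathcal T$. Every gradient $\varphi$ satisfies
$$\sigma^2(\varphi-\phi_*)=\sigma^2(\varphi)-\sigma^2(\phi_*). \tag{19}$$
By Thm. 1, the centered vectors $\phi+Tg$ are dense among the centered gradients. Hence $\sigma^2(\phi_*)=\sigma_*^2$. ∎

#### C.2.3 Proof for Statement 2

Put $v(\varphi)=\sum_k\operatorname{Var}_{P^k}(\varphi^k)/\lambda_k$. Then $n\sigma^2(\varphi)=(1+o(1))\,v(\varphi)$ uniformly in $\varphi$, so $v_*$ is the minimum of $v$ over gradients. We may assume $v_*>0$.

Let $\phi_*$ attain this minimum. Put $s_*=(\phi_*^k/\lambda_k)_k\in\mathcal T$ and $F(s)=\sum_k\lambda_k\mathbb E_{P^k}[(s^k)^2]$. Then $\dot\psi(s_*)=F(s_*)=v_*$.

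Expand $s_*$ as in Thm. 1. Let $s'$ collect the terms with $S=\{a\}$ for a source policy $a\notin A$. Such an $a$ has no latent input, so it belongs to no other connected set. If $S\subseteq M_k$ and $a\in M_k\setminus S$, then
$$\mathbb E_{P^k}[s^k_{S,\eta}\,s^k_{\{a\},\zeta}]=\int\eta\,\zeta\,Q[M_k\setminus(S\cup a)]\,d\nu=0.$$
To see this, integrate in reverse order down to the last variable generated by $S\cup a$. That variable then occurs only in $\eta$ or only in $\zeta$, and the integral over it is zero. It follows that
$$F(s')=\sum_k\lambda_k\mathbb E_{P^k}[s_*^ks'^k]=\dot\psi(s')=0,$$
where the last equality is (18). So the terms involving source policies can be dropped.

Approximate the remaining terms by a finite sum $s=\sum_js_{S_j,\eta_j}$ with simple $\eta_j$. The ratio $\dot\psi(s)^2/F(s)$ can be made arbitrarily close to $v_*$. Lemma 2 with all $t_j=t$ gives models with score $s$ and unchanged source policies. Their data densities are bounded below and are polynomials in $t$ with bounded coefficients.

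We use the van Trees inequality [9]. For a smooth prior density $w$ vanishing at the ends of an interval, every estimator has Bayes risk at least
$$\frac{\big(\int\dot\psi_t\,w\big)^2}{\int I_n(t)\,w+\int\dot w^2/w},$$
where $I_n(t)$ is the Fisher information of the whole sample. Rescale a fixed prior of finite information to $|t|\le h/\sqrt n$. The numerator tends to $\dot\psi(s)^2$, and the denominator is $n\{F(s)+O(h^{-2})+o(1)\}$. For each $h$, these models lie in the stated neighbourhood once $r$ is large. Let $n\to\infty$, then $h\to\infty$, and then $s\to s_*$. ∎

#### C.2.4 Proof for Statement 3

For each $D$, choose $\alpha_D$ from the largest dataset with a route to $D$. That dataset has size at least $N_D/(m+1)$. Since $|T_{\alpha_D}g_D|\le K$, the district gradient gives the upper bound.

For the vector $s$ of Lemma 4, Eq. (18) gives $\dot\psi(s)=\|\gamma_D\|^2$. By Cauchy–Schwarz,
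$$\|\gamma_D\|^4=\langle\phi_*,s\rangle^2\le\sigma_*^2\sum_kn_k\mathbb E_{P^k}[(s^k)^2]\le K\sigma_*^2N_D\|\gamma_D\|^2.$$
Averaging the resulting bounds on $\sigma_*^2$ over $D$ gives the lower bound. ∎

### C.3 Proof for Theorem 3

Condition on the training data. At step $j$ of (11),
$$\mathbb E_{R_{j-1}}[h_{j-1}]=\mathbb E_{R_{j-1}}[\hat\omega_j(\bar\mu_j-\hat\mu_j)+\omega_j\hat\mu_j],\qquad \mathbb E_{R_j}[h_j]=\mathbb E_{R_{j-1}}[\omega_j\bar\mu_j].$$
The difference is the $j$th term of (12). So $\mathbb E_{P^k}[\hat T_\alpha g]$ equals $\int g\,Q[S_\alpha]\,d\nu$ plus the route bias. For a balanced family, these integrals sum to zero. Together with (4), this proves part 1 for the base (3).

For the district gradient, put $\Delta_D=Q[D]-\hat Q_D$. The remaining bias is
$$\int y\,\pi\Big\{\prod_D\hat Q_D+\sum_D\Delta_D\prod_{D'\ne D}\hat Q_{D'}-\prod_D(\hat Q_D+\Delta_D)\Big\}\,d\nu.$$
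Every term left after expanding contains at least two different factors $\Delta_D$. Boundedness and Cauchy–Schwarz give (13).

For part 2, write
$$\hat\psi-\psi-\frac1L\sum_\ell b_\ell=\sum_k\mathbb E_{\mathcal D^k}[\varphi^k]+\frac1L\sum_\ell Z_\ell,\qquad Z_\ell:=\sum_k(\mathbb E_{\mathcal D^k_\ell}-\mathbb E_{P^k})[\hat\varphi^k_\ell-\varphi^k]. \tag{20}$$
The first sum on the right has mean zero and variance $\sigma^2(\varphi)$. By Chebyshev's inequality, its absolute value exceeds $\sqrt{2/\epsilon}\,\sigma(\varphi)$ with probability at most $\epsilon/2$.

Given its training data, $Z_\ell$ has mean zero and variance $Le_\ell^2$. So $|Z_\ell|>L\sqrt{2/\epsilon}\,e_\ell$ with probability at most $\epsilon/(2L)$. A union bound gives (14). ∎

### C.4 Proof for Theorem 4

Put $\kappa=\log n\ge1$, and work on the event that the pilots obey their bounds. Every plug-in quantity is built by a fixed number of sums, products, partial integrals, and divisions by functions bounded below. On uniformly bounded functions, these operations are Lipschitz in $L_2(\nu)$. So the plug-in weights, c-factors and base nuisances are bounded by $K$ and have errors at most $K\delta$.

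The regressions and transforms of $g$ are linear in $g$. Uniformly over families bounded by $\kappa$, they are therefore bounded by $K\kappa$ and have errors at most $K\kappa\delta$. This includes $\hat\mu_j-\bar\mu_j$, which compares conditional means of the same function $h_j$ under the plug-in and true laws.

Consequently, the plug-in value of $n\sigma^2(\phi+Tg)$ differs from the true value by $O(\kappa^2\delta)=o_P(1)$, uniformly over these $g$. The near-minimizer can be chosen measurably from a countable $L_2$-dense subset. Every fixed balanced family is eventually admissible. So Thm. 2(1) gives $v(\phi+T\hat g_\ell)\to v_*$ in probability.

By (19) for the limiting proportions, $v(\phi+T\hat g_\ell-\phi_*)=o_P(1)$. Consistency of the fitted functions now gives $e_\ell=o_P(n^{-1/2})$ for $\varphi=\phi_*$. The conditional Chebyshev inequality yields $Z_\ell=o_P(n^{-1/2})$, and (20) becomes (15). The normal limit follows from the central limit theorem in each independent dataset.

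With plug-in nuisances, the bounds above give
$$\|\hat\varphi^k_\ell-(\phi+T\hat g_\ell)^k\|\le K\kappa\delta,$$
and each product in Thm. 3(1) is at most $K\kappa\delta^2$ in absolute value. The condition $\kappa\delta^2=o_P(n^{-1/2})$ thus implies all the others. ∎

### C.5 Proof for Propositions 1 and 3

**Proposition 1.** Use uniform reference laws, and let $P^k(X_2)$ denote the probability of the observed arm. All the regressions in (3) vanish, so $\phi=(0,\,Y/\{2P^2(X_2)\})$. This has the stated variance. If only the two matching conditionals are assumed, this vector is itself a score: perturb the law of $Y$ given its past in study 2 alone. It is therefore efficient in that model.

Both studies have a route to the mechanism of $Y$. In study 2, remove the other three mechanisms, taking initial segments for $B$. In study 1, remove those of $X_2$ and $W$ in the same way, and then remove that of $X_1$ as a sink. Along either route, (7) sends $Yf(X_2)$ to $Yf(X_2)/\{2P^k(X_2)\}$. Taking $f=1$ in study 1 gives the front-door gradient. It has the same variance as $\phi$ and uses the other dataset, which proves part 2.

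Take the balanced family equal to $YP^1(X_2)$ on the route from study 1 and to its negative on the route from study 2. Since $P^1(x_2)+P^2(x_2)=1$, we get $\phi+Tg=(Y/2,Y/2)$. By (9) with $\eta=y$, this vector lies in $\mathcal T$. As $n_1=n_2$, it is $\phi_*$, and its variance is $1/(2n_1)$. ∎

**Proposition 3.** Let $\mu=\mathbb E[Y\mid C]$. The vector with components $\mu+(Y-\mu)/2$ and $(Y-\mu)/\{2p^2(C)\}$ is a gradient. Its variance is $(1+o(1))/(2n_1)$ uniformly over the class. The sample mean of dataset 1 has risk at most $1/n_1$.

For the lower bound, split $[0,1]$ into $J$ equal intervals. Let $\xi(C)$ take opposite signs on the two halves of each interval, with independent uniformly random orientations. For $|t|\le\delta_n^2/2$, set
$$p^2(C)=1+\delta_n\xi(C),\qquad \mu(C)=t\{1-\xi(C)/\delta_n\}.$$
For large $n$, these models lie in the class, and $\psi=t$. Averaged over the orientation, the two data densities are $1+ty$ and $1$.

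Each interval has probability $1/J$ in both datasets, whatever the orientations. When all observations fall in different intervals, the averaging acts on them independently. The mixture law is therefore within $n^2/J$ in total variation of independent sampling from the densities $1+ty$ and $1$.

We may restrict estimators to $[-1,1]$ and let $J\to\infty$. The minimax risk is then at least that of estimating $t\in[-\delta_n^2/2,\delta_n^2/2]$ from $n_1$ independent signs with mean $t$. By the van Trees inequality, this is at least
$$\{n_1(1+o(1))+O(\delta_n^{-4})\}^{-1}=(1-o(1))/n_1. \qquad∎$$
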